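# How Many Humans Does It Take to Break an AI Cartel? Hidden Defectors and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Human sellers can disrupt collusion among AI pricing agents, but Collina, Arunachaleswaran and Jagadeesan showed that this effect can vanish once the agents know who the humans are. We study fully adaptive agents in markets where adoption is private. There are $N$ sellers, each consumer compares at most $k$ of them, and competition is spread over many rivals.

We show that a vanishing fraction of hidden no-regret humans gives the same price guarantee as a market run entirely by humans. The number needed is governed by locally decodable codes. A cartel that withstands $\lambda$ humans yields a $(k-1)$-query code with $\Omega(\lambda)$ message bits and length $N$. Conversely, every constant-query code yields a market whose cartel withstands a number of humans proportional to the message length.

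Constantly many humans suffice when consumers compare two sellers. When they compare three, $\Theta(\log N)$ humans are necessary and sufficient, and we find the exact limiting prices on both sides of this threshold in an extremal market.

## 1 Introduction

Pricing algorithms can learn to sustain high prices without being told to collude (Calvano et al., 2020). Real markets also contain sellers who set prices by hand, and one might hope that they keep the algorithms in check.

Collina, Arunachaleswaran and Jagadeesan (2025) formalized this hope in a repeated Bertrand game, with AI agents playing an equilibrium and humans playing no-regret strategies. They showed that one unanticipated defection by a typical seller lowers the price to $O(\log N/N)$, and that $M$ defections lower it to $M/e^{M-1}$.

Two features of their model limit this protection. The first bound needs the agents to be taken by surprise: agents who know the defector's identity can restore the monopoly price. Both bounds also need every consumer to see every human's price. If consumers compare only a few sellers, almost none of them ever meet a human.

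In this work, we ask how many humans are needed when the agents anticipate them and consumers rarely see them. We assume that each seller privately knows whether it has adopted an AI agent. Agents observe all prices and may react in any way. However, an AI agent can imitate a human, so a cartel must make apparent humans earn no more than its own members. It can do so by lowering prices everywhere, or by aiming low prices at the customers of the apparent humans.

Our main finding is that aiming low prices is a coding problem. Each seller posts a single price, so the price vector must encode the set of sellers to be punished. A seller's random customer then decodes whether that seller is punished by looking at $k-1$ other prices. This is a locally decodable code (LDC). We prove reductions in both directions (Theorems 3.2 and 3.4). In particular, polynomially many humans are needed in the worst case if and only if constant-query LDCs of polynomial length exist.

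When any seller may be human, the target price is $k/e^{k-1}$, the guarantee for an all-human market. We obtain the following bounds on the expected number of humans needed to come within a small constant of it.

| Sellers compared | Sufficient in every market of our class | Insufficient in some market |
|---|---|---|
| $k=2$ | $O(1)$ | |
| $k=3$ | $O(\log N)$ | $0.99\log_2N$ |
| $k\ge4$ | $O(N^{1-2/(k-1)}\log N)$ | $o((\log N)^{k-2})$, for prime powers $k$ |

If the humans' identities are public, $\Omega(N)$ of them are needed (Proposition 3.1).

The price effects can be large. In a market with $k=3$ built from the Hadamard code, the highest equilibrium price stays near $0.668$ up to almost $\log_2N$ humans, and it falls to about $0.406$ once there are $\omega(\log N)$. For large $k$, a cartel can hold the price near $1/2$ against logarithmically many humans, although the all-human price is exponentially small in $k$ (Theorem 3.6). Section 4 extends the upper bound to arbitrary demand and costs.

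### 1.1 Related work

**Algorithmic collusion and no-regret pricing.** Our starting point is Collina et al. (2025). Prices under no-regret play were studied by Nadav and Piliouras (2010), Feldman, Lucier and Nisan (2016), and Arunachaleswaran et al. (2025). The constant $k/e^{k-1}$ and our use of equal revenue distributions come from this line of work. Maiti et al. (2026) treat general demand curves, and Nisan and Zerah (2026) identify learners that cannot collude. Hartline, Long and Zhang (2024) propose auditing each algorithm's regret. These guarantees concern sellers who are learners or who compete directly with learners. Ours concerns the whole market, almost all of whose transactions involve no learner.

**Hidden types in repeated games.** The closest game-theoretic work is by Sugaya and Wolitzky (2020, 2023). They prove anti-folk theorems for large symmetric games by letting rational players imitate hidden commitment types, and we borrow this argument. It is related to the pivotality bounds of Mailath and Postlewaite (1990). Our markets need not be symmetric, and our question is how the pattern of competition limits targeted punishment. The importance of such punishment for cartels is discussed by Ayres (1987). Our demand model follows Burdett and Judd (1983) and Armstrong and Vickers (2022).

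**Locally decodable codes.** LDCs were defined by Katz and Trevisan (2000). Briët, Dvir and Gopi (2017) showed that they are equivalent to failures of uniform convergence for smooth functions. Our step from targeting to codes uses their symmetrization argument and their average-case lemma. We prove no new bounds on codes. To our knowledge, the connection between codes and collusion is new.

## 2 Model

### 2.1 Repeated pricing game

In each of $T$ rounds, every seller $i\in[N]$ posts a price in $\{0,1/K,\dots,1\}$. Costs are zero. There is a unit mass of consumers, whose *consideration sets* $C\subseteq[N]$ follow a fixed distribution. Each consumer buys from the cheapest seller in her set, with ties split evenly. Let $u_i(p)$ be seller $i$'s revenue at price vector $p$, so that
$$\sum_iu_i(p)=\mathbb E_C\min_{j\in C}p_j.$$
The *customers* of $i$ are the consumers with $i\in C$, and their mass is $d_i=\Pr[i\in C]$. The game of Collina et al. is the case $C=[N]$.

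A set $A\subseteq[N]$ of sellers is *opaque*, meaning that rivals do not know whether they use AI agents. The remaining sellers are *disclosed* AI users. The leading case is $A=[N]$.

**Definition 2.1.** Let $2\le m\le k$. In a **$(k,m,\kappa)$-market**, every consideration set has at most $k$ sellers, at least $m$ of them opaque, and
$$\Pr[\{i,j\}\subseteq C]\le\kappa/N^2\qquad\text{for all }i\in A\text{ and }j\ne i.$$
In a **balanced $k$-market**, $A=[N]$, every consideration set has exactly $k$ sellers, and all pairs of sellers are equally likely to lie in $C$.

The inequality says that no opaque seller has a close rival. In a balanced market, $d_i=k/N$ and $\Pr[j\in C\mid i\in C]=\frac{k-1}{N-1}\le\frac kN$. A balanced market is therefore a $(k,k,k^2)$-market.

### 2.2 Strategies, equilibrium, and hidden defections

Each opaque seller is human independently with probability $q\in(0,1)$, and each seller observes only its own type. Let $H$ be the set of humans, let $\xi_i=\mathbf 1\{i\in H\}$, and let $\lambda=q|A|$ be the expected number of humans.

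A strategy maps the history of posted prices to a distribution over prices. A human $i$ plays a fixed strategy $S_i^r$ with regret $r(T)$. This means that, for every grid price $b$ and all strategies of the other sellers,
$$\mathbb E\sum_{t=1}^T\big[u_i(b,p_{-i,t})-u_i(p_t)\big]\le r(T).$$
We assume $r(T)=o(T)$ for each $K$.

A profile of AI strategies is an **$\epsilon$-equilibrium** if no seller, conditional on being an AI, can raise its expected time-averaged profit by more than $\epsilon$ by changing strategy. The agents know $q$ and the human strategies.

### 2.3 Market price

The *market price* of a profile is $\mathbb E\min_{j\in C}p_{j,t}$, averaged over types, play, consumers and rounds. The highest sustainable price is
$$\mathrm{Price}^*=\lim_{\epsilon\to0}\ \limsup_{K\to\infty}\ \limsup_{T\to\infty}\ \sup\{\text{market price of an }\epsilon\text{-equilibrium}\}.$$
All of our upper and lower bounds hold for every choice of no-regret human strategies.

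If every opaque seller were human, the limiting price would be at most $m/e^{m-1}$. This follows from the proof of Lemma 3.3 with $q=1$. We say that a market **withstands $\lambda$ humans with margin $\gamma>0$** if $\mathrm{Price}^*\ge m/e^{m-1}+\gamma$ at that value of $\lambda$.

## 3 Main Results: Cartels and codes

An **$(\ell,\delta,\eta)$-LDC** is a map $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^L$ with a randomized decoder for each message bit. Given any word within distance $\delta L$ of $\mathrm{Enc}(x)$, decoder $g$ makes at most $\ell$ nonadaptive queries and outputs $x_g$ with probability at least $\frac12+\eta$. We call $L$ the length of the code.

### 3.1 Warmup

Humans whose identities are known do little harm to a cartel, because it can simply exempt them.

**Proposition 3.1.** *In a balanced $k$-market, suppose that $H$ is announced before play and that $|H|\le N/(k(k+1))$. Then some $1/T$-equilibrium has market price at least $1-k|H|/N$.*

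The proof adapts the defection-aware construction of Collina et al. (Appendix B.1). When types are private, every AI agent would claim the exemption.

### 3.2 Upper bound: every robust cartel is a code

**Theorem 3.2.** *Suppose that a $(k,m,\kappa)$-market withstands $\lambda$ humans with margin $\gamma$, and let $\beta=\gamma/(m\kappa)$. Then there is a $(k-1,\Omega(\beta),\Omega(\beta))$-LDC of length $N$ with*
$$\Omega\!\left(\frac{\beta^3\lambda}{\log(2/\beta)}\right)$$
*message bits. Moreover,*
$$\lambda\le\begin{cases}\kappa^2/\gamma^2&\text{if }k=2,\\ 16\kappa^2\ln(2N)/\gamma^2&\text{if }k=3,\\ O_{k,\kappa,\gamma}\big(N^{1-2/(k-1)}\log N\big)&\text{if }k\ge4.\end{cases}$$

For fixed parameters, $o(N)$ hidden humans therefore discipline every equilibrium of every such market.

**Proof ideas.** For $z\in\{0,1\}^N$, define
$$f_i(z)=\mathbb E_C\Big[\mathbf 1\{i\in C\}\prod_{j\in C\setminus\{i\}}z_j\Big].$$
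If $z$ marks the sellers priced above $b$, then $i$ wins a mass of at least $f_i(z)$ by posting $b$. The *targeting power* of the market is
$$\tau=\mathbb E_H\max_{z}\sum_{i\in A}\Big(1-\frac{\xi_i}{q}\Big)f_i(z).$$
It measures how much less attractive undercutting can be made for the humans than for the average seller.

**Lemma 3.3.** *Let $\rho=N(\epsilon+r(T)/T)$. Every $\epsilon$-equilibrium of a $(k,m,\kappa)$-market has market price at most*
$$\frac{m}{e^{m-1}}+(m-1)\Big(\tau+\rho+\frac mK\Big).$$

If $\tau$ is large, the vectors $z$ serve as codewords and the customers serve as decoders. The proofs are in Appendices B.2 and B.3.

### 3.3 Converse construction: every code is a robust cartel

**Theorem 3.4.** *For all $\ell\ge2$ and $\delta,\eta\in(0,\frac12]$, there are $m=O(\ell+\log(1/\eta))$ and constants $\kappa,\gamma,c_0,L_0>0$ with the following property. Every $(\ell,\delta,\eta)$-LDC with $n$ message bits and length $L\ge L_0$ yields an $(m+\ell,m,\kappa)$-market with $4L\le N\le5L$ that withstands $\lambda$ humans with margin $\gamma$ for every $0<\lambda\le c_0n$.*

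The code need not be linear or decode perfectly. Together, the two theorems give the following equivalence.

**Corollary 3.5.** *The following statements are equivalent.*

1. *For some fixed $k,m,\kappa,\gamma$, there are arbitrarily large $(k,m,\kappa)$-markets that withstand $N^{\Omega(1)}$ humans with margin $\gamma$.*
2. *For some fixed $\ell,\delta,\eta$, there are $(\ell,\delta,\eta)$-LDCs with arbitrarily large $n$ and length $n^{O(1)}$.*

The second statement is a long-standing open problem. Ball, Podolskii and Prior (2026) construct three-query codes of length $2^{2^{O((\log\log n)^2)}}$. By Theorem 3.4, some markets with bounded consideration sets already withstand $2^{2^{\Omega(\sqrt{\log\log N})}}$ humans, which exceeds every power of $\log N$.

**Proof ideas.** We split the opaque sellers into $n$ groups, and the message records which groups contain an apparent human. In occasional rounds, the disclosed sellers post prices that spell out the codeword. Consideration sets mirror the decoder's queries, so marked groups lose more customers in those rounds.

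The cartel needs no cooperation from the humans. It identifies them by a first-round price that acts as a password. It then follows a price schedule that their algorithms fail to predict. An AI impostor knows the schedule, but using this knowledge to earn more than a human could triggers a price war. See Appendices B.4 and B.5.

### 3.4 Sharp prices when any seller may be human

Let $\varphi(c)=c(1+\ln(1/c))$. For $a\in[0,1)$, let $\psi_k(a)$ be the unique solution in $(0,1)$ of
$$\pi=a+(1-a)\varphi(\pi/k).$$
The function $\psi_k$ is strictly increasing, with $\psi_k(0)=k/e^{k-1}$ and $a\le\psi_k(a)\le a+\varphi(1/k)$ (Appendix A).

We use two families of balanced markets. In the *triple market*, the sellers are the nonzero vectors of $\mathbb F_2^n$, and $C$ is a uniformly random triple $\{x,y,x+y\}$. In the *line market*, the sellers are the points of $\mathbb F_k^n$, and $C$ is a uniformly random affine line.

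**Theorem 3.6.** *Fix $k$ and $\alpha\in(0,1)$, and let $N\to\infty$ with $\lambda=o(N)$.*

1. *In any balanced $k$-markets, if $\lambda\to\infty$, then $\limsup\mathrm{Price}^*\le\psi_k\big(\frac{k-2}{2k-2}\big)$.*
2. *In the triple market,*
$$\mathrm{Price}^*\to\begin{cases}\psi_3(1/4)\approx0.668&\text{if }\lambda\to\infty\text{ and }\lambda\le\alpha\log_2N,\\ 3/e^2\approx0.406&\text{if }\lambda/\log N\to\infty.\end{cases}$$
3. *In the line market with $k\ge4$ a power of two, if $\lambda\le\alpha\log_kN$, then $\liminf\mathrm{Price}^*\ge\psi_k\big(\frac12-\frac1k\big)$.*
4. *In the line market with $k\ge3$ a prime power, if $\lambda=o((\log N)^{k-2})$, then $\liminf\mathrm{Price}^*\ge\psi_k(k^{-k(k-2)})>k/e^{k-1}$.*

Collusion thus fails in two stages. A large constant number of humans brings the price down to roughly the level in part 1, which is about $1/2$ for large $k$. The price can then stay at that level while the number of humans grows. Part 2 shows that the level is exact for $k=3$, and part 3 shows that it is asymptotically exact for large powers of two.

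**Proof ideas.** In the triple market, the cartel chooses a linear functional that equals $1$ at every human. Sellers where it equals $1$ post a common low price, and the others post the monopoly price. Every triple contains zero or two points where the functional equals $1$. Hence almost every customer of a human sees a cheap rival, while a quarter of all consumers see no cheap seller. Such a functional exists whenever the humans are linearly independent. Parts 3 and 4 replace the functional by a hyperoval and by a low-degree polynomial. See Appendices B.6 and B.7.

## 4 Extensions

### 4.1 Adoption equilibrium

The upper bounds use only one incentive constraint: an AI user gains at most $\epsilon$ by switching to its human strategy. They therefore hold under the weaker adoption equilibrium of Collina et al.

### 4.2 Arbitrary demand and costs

Keep Definition 2.1, but now let
$$u_i(p)=\mathbb E_C\big[\mathbf 1\{i\in C\}\,g_{i,C}(p_C)\big]$$
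for arbitrary functions $g_{i,C}$ with values in $[-1,1]$. This allows differentiated goods, unequal costs, and logit choice within each consideration set.

There is no longer a common price benchmark, so we measure the *total regret*
$$\mathrm{Reg}=\sum_{i\in A}\Big(\max_b\mathbb E\big[u_i(b,p_{-i})-u_i(p)\big]\Big)_+,$$
where $p$ is the price vector in a uniformly random round. When $A=[N]$, this is zero exactly when the law of $p$ is a coarse correlated equilibrium of the one-round game.

**Theorem 4.1.** *Suppose that an $\epsilon$-equilibrium has $\mathrm{Reg}\ge\gamma+\rho$, and let $\beta=\gamma/(\kappa(K+1)^{k-1})$. Then there is a $(k-1,\Omega(\beta),\Omega(\beta))$-LDC of length $(K+1)N$ with $\Omega(\beta^3\lambda/\log(2/\beta))$ message bits.*

For fixed $K$, the numbers of humans in Theorem 3.2 therefore suffice, up to constant factors, to make the AI agents nearly no-regret as well. The proof is in Appendix C.

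## 5 Discussion

A hidden human disciplines a market mainly by giving every other seller an excuse to undercut. This suggests that publishing which sellers use pricing agents can help a cartel. It also suggests that a regulator could impose no-regret pricing on only a small random sample of sellers, provided that no seller can prove it was selected.

**Limitations.** The equivalence with codes holds up to changes in the constant parameters. The general converse uses disclosed sellers, has a small margin, and needs $m+\ell$ sellers per consumer rather than $\ell+1$. When all sellers are opaque and $k\ge4$, our bounds on the number of humans do not match.

Our upper bounds require that opaque sellers have no close rivals. They reach the all-human guarantee, which is still above the competitive price. Our constructions are approximate Nash equilibria in specially structured markets, and we do not claim that they are subgame perfect or that trained agents would find them.

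## Appendix A: Preliminaries

**Equal revenue distributions.** The equal revenue distribution with parameter $c\in(0,1)$ satisfies $\Pr[t\ge b]=\min(1,c/b)$ for $b\in(0,1]$. It is supported on $[c,1]$ and has mean $\varphi(c)$.

The function $\pi\mapsto a+(1-a)\varphi(\pi/k)-\pi$ is strictly concave, positive for small $\pi>0$, and negative at $1$. It therefore has one root $\psi_k(a)$ in $(0,1)$, and it is positive before this root and negative after it. The function is strictly increasing in $a$, so $\psi_k$ is too. The other properties in Section 3.4 follow by substitution.

We use the following known results.

**Fact A.1** (Katz and Trevisan, 2000). An $(\ell,\delta,\eta)$-LDC of length $L$ has nonadaptive $\ell$-query decoders that read each position with probability at most $\ell/(\delta L)$ and succeed on every uncorrupted codeword with probability at least $\frac12+\eta$.

**Fact A.2** (Briët, Dvir and Gopi, 2017, Lemma 1.11 of the arXiv version). Suppose that a map $\{0,1\}^n\to\{0,1\}^L$ has nonadaptive $\ell$-query decoders that read each position with probability at most $1/L$. Suppose that they succeed on uncorrupted codewords with probability at least $\frac12+\eta$, on average over a uniform message and index. Then there is an $(\ell,\Omega(\eta),\Omega(\eta))$-LDC of length $L$ with $\Omega(\eta^2n/\log(1/\eta))$ message bits.

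**Fact A.3** (Katz and Trevisan, 2000; Kerenidis and de Wolf, 2004; Janzer and Manohar, 2025). For fixed $\ell,\delta,\eta$, an LDC has $n=O(1)$ if $\ell=1$, and $n=O(L^{1-2/\ell}\log L)$ if $\ell\ge2$.

**Fact A.4** (Tropp, 2015, Theorem 4.1.1). For $N\times N$ matrices $B_i$ and independent uniform signs $\sigma_i$,
$$\mathbb E\Big\|\sum_i\sigma_iB_i\Big\|\le\Big(2\ln(2N)\sum_i\|B_i\|^2\Big)^{1/2}.$$

**Fact A.5** (Hirschfeld, 1998). If $k$ is a power of two, the projective plane over $\mathbb F_k$ contains a hyperoval, which is a set of $k+2$ points that meets every line in zero or two points.

**Fact A.6** (Warning, 1935). If polynomials in $s$ variables over $\mathbb F_k$ have a common zero and their degrees sum to at most $d<s$, then they have at least $k^{s-d}$ common zeros.

## Appendix B: Omitted Proofs from Section 3

### B.1 Proof of Proposition 3.1

All AI sellers post $1$ until one of them posts something else. They post $0$ thereafter.

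Let $\zeta=k|H|/N\le1/(k+1)$. At most a $\zeta$ fraction of an AI seller's customers see a human. By complying, seller $i$ earns at least $(1-\zeta)d_i/k\ge\zeta d_i$ in every round. After the round of its first deviation, it earns at most $\zeta d_i$ per round. Its time-averaged gain is therefore at most $1/T$.

On the equilibrium path, the consumers who see no human pay $1$, and their mass is at least $1-\zeta$. ∎

### B.2 Proof of Lemma 3.3

Let $\Pi$ be the market price and $U_i$ the time-averaged profit of $i$. Let $p$ be the price vector in a uniformly random round, and put $z_j^b=\mathbf 1\{p_j>b\}$.

Types are independent and private, so an opaque AI seller who runs $S_i^r$ earns exactly $\mathbb E[U_i\mid i\in H]$. The equilibrium and regret conditions give, for every grid price $b$,
$$\mathbb EU_i\ge\mathbb E[U_i\mid i\in H]-\epsilon\ge b\,\mathbb E\Big[\frac{\xi_i}{q}f_i(z^b)\Big]-\epsilon-\frac{r(T)}T.$$
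Profits are nonnegative, so summing over $A$ yields
$$\Pi\ge b\,\mathbb E\sum_{i\in A}\frac{\xi_i}{q}f_i(z^b)-\rho.\tag{1}$$

Let $G(b)=\Pr[\min_{j\in C}p_j>b]$. A consumer who sees only prices above $b$ is counted in $f_i(z^b)$ for at least $m$ opaque sellers. Hence $\mathbb E\sum_{i\in A}f_i(z^b)\ge mG(b)$. Also $\tau\ge0$, as the choice $z=0$ shows. By (1) and the definition of $\tau$, we get $mbG(b)\le\Pi+\tau+\rho$ on the grid.

Rounding $b$ down to the grid does not change $G(b)$. Thus $mbG(b)\le\Pi+\Delta$ for all $b\in[0,1]$, where $\Delta=\tau+\rho+m/K$. With $c=e^{1-m}$,
$$\Pi=\int_0^1G(b)\,db\le c+\int_c^1\frac{\Pi+\Delta}{mb}\,db=c+\frac{m-1}m(\Pi+\Delta).$$
Rearranging gives $\Pi\le mc+(m-1)\Delta$. ∎

### B.3 Proof of Theorem 3.2

**Lemma B.1.** *Let $A'\subseteq A$ and $\beta\in(0,1]$. For each $i\in A'$, let $\Phi_i(z)$ be the mean output of a $\pm1$-valued algorithm that makes at most $\ell$ nonadaptive queries to $z\in\{0,1\}^L$, reading each position with probability at most $1/L$. If*
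$$\mathbb E\max_z\sum_{i\in A'}(1-\xi_i/q)\Phi_i(z)\ge\beta N,$$
*then there is an $(\ell,\Omega(\beta),\Omega(\beta))$-LDC of length $L$ with $\Omega(\beta^3qN/\log(2/\beta))$ message bits.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $J=\{i\in A':\xi_i\ne\xi_i'\}$. Then $\mathbb E|J|\le2qN$. Given $J$, the differences $\sigma_i=\xi_i'-\xi_i$ for $i\in J$ are independent uniform signs. Put $R(J)=\mathbb E_\sigma\max_z\sum_{i\in J}\sigma_i\Phi_i(z)$. By Jensen's inequality,
$$\mathbb E\max_z\sum_{i\in A'}(q-\xi_i)\Phi_i(z)\le\mathbb ER(J).\tag{2}$$
It follows that $\mathbb E[R(J)-\beta|J|/4]\ge\beta qN/2$. Fix a set $J$ that attains at least this value. Then $R(J)\ge\beta|J|/4$ and $|J|\ge R(J)\ge\beta qN/2$.

Encode $\sigma\in\{\pm1\}^J$ by a maximizer $z$ in the definition of $R(J)$, and decode bit $i$ with the $i$th algorithm. The average success probability is $\frac12+\frac{R(J)}{2|J|}\ge\frac12+\frac\beta8$. Now apply Fact A.2. ∎

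**Extracting the code.** Lemma 3.3 gives $\tau\ge\gamma/(m-1)\ge\beta\kappa$. Every consideration set has at least two members, so $d_i\le\kappa/N$ for $i\in A$. Hence $\tau\le\sum_{i\in A}d_i\le\kappa$ and $\beta\le1$.

Define algorithm $i$ as follows. With probability $Nd_i/\kappa$, it draws $C$ conditional on $i\in C$, reads $z$ on $C\setminus\{i\}$, and outputs $+1$ if all these bits equal $1$. In every other case it outputs a uniform sign.

Its mean output is $\Phi_i=(N/\kappa)f_i$. It reads position $j\ne i$ with probability $(N/\kappa)\Pr[\{i,j\}\subseteq C]\le1/N$. Since $qN\ge\lambda$, Lemma B.1 gives the code. Fact A.3 then gives the bound for $k\ge4$.

**The case $k=2$.** Here $f_i(z)=\sum_{j\ne i}D_{ij}z_j$, where $D_{ij}=\Pr[C=\{i,j\}]\le\kappa/N^2$. The variables $1-\xi_i/q$ are independent and centered, with variance at most $1/q$. Thus
$$\gamma\le\tau\le\sum_j\mathbb E\Big|\sum_{i\in A\setminus\{j\}}(1-\xi_i/q)D_{ij}\Big|\le\frac\kappa{\sqrt{qN}}\le\frac{\kappa}{\sqrt\lambda}.$$

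**The case $k=3$.** We use the spectral argument for quadratic forms, as in Briët and Gopi (2017). Write $f_i(z)=z^\top B_iz$. For distinct $j,j'\ne i$, the matrix $B_i$ has diagonal entries $\Pr[C=\{i,j\}]$ and off-diagonal entries $\frac12\Pr[C=\{i,j,j'\}]$. Its $i$th row and column are zero.

This matrix is symmetric and nonnegative, with row sums at most $\kappa/N^2$, so $\|B_i\|\le\kappa/N^2$. Apply (2) to the functions $f_i$, and use $\|z\|^2\le N$ and Fact A.4:
$$q\tau\le\frac\kappa N\,\mathbb E\sqrt{2|J|\ln(2N)}\le\frac{2\kappa}{N}\sqrt{qN\ln(2N)}.$$
Therefore $\gamma\le2\tau\le4\kappa\sqrt{\ln(2N)/\lambda}$. ∎

### B.4 From one-round plans to equilibria

A *plan* consists of a family $\mathcal G$ of subsets of $A$ and a distribution $P_F$ on $[0,1]^N$ for each $F\in\mathcal G$. We think of $F$ as the set of apparent humans. For $F\in\mathcal G$ and $p\sim P_F$, define the following.

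- For $i\notin F$, let $w_i(F)$ be $i$'s expected revenue from the consumers with $C\cap F=\emptyset$.
- For $i\in F$, let $v_i(F)=\sup_{b\in[0,1]}b\Pr[i\in C\text{ and }p_j\ge b\text{ for all }j\in C\setminus F]$.

For $F\notin\mathcal G$, set $w_i(F)=0$ and $v_i(F)=d_i$. For every $F$, let $e_i(F)=\Pr[i\in C\subseteq F\cup\{i\}]$. This is the mass of $i$'s customers whom a price war cannot reach.

**Lemma B.2.** *Suppose that no consideration set contains exactly one disclosed seller, and that a plan satisfies:*

- *(a) $\mathbb E[w_i(H)\mid i\notin H]\ge\mathbb E[v_i(H)+e_i(H)\mid i\in H]$ for all $i\in A$;*
- *(b) $w_i(F)\ge e_i(F)$ for all $F\in\mathcal G$ and $i\notin F$.*

*Then $\mathrm{Price}^*\ge\mathbb E\sum_{i\notin H}w_i(H)$, whatever strategies the humans use.*

*Proof.* The market and the plan are fixed, and asymptotic notation refers to $\min(K,T)\to\infty$. Round all planned prices down to the grid. This cannot increase $v_i$. For each fixed price vector, rounding eventually preserves all ties and strict comparisons. By dominated convergence, it changes each $w_i$ by $o(1)$.

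**Strategies.** A *script* specifies a first-round price for each seller, called its password. It also specifies a price vector $p^{F,t}$ for each $F\in\mathcal G$ and $2\le t\le T$. In round 1, the AI sellers post their passwords. Let $F$ be the set of sellers who do not.

- If $F\not\subseteq A$, the AI sellers post $0$ forever.
- If $F\in\mathcal G$, the AI sellers outside $F$ follow $p^{F,t}$ until an *alarm*, and then post $0$ forever. An alarm occurs if a seller outside $F$ leaves the script. It also occurs if the total profit of some $i\in F$ since round 2 exceeds $Tv_i(F)+T^{2/3}$.
- If $F\subseteq A$ and $F\notin\mathcal G$, play is specified below.

The profit test is a review strategy in the spirit of Radner (1981).

**Choosing the script.** Draw the passwords uniformly from the grid and each $p^{F,t}$ from the rounded $P_F$, all independently. For any fixed $H$, we have $F=H$ with probability at least $1-N/(K+1)$.

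Suppose that $F=H\in\mathcal G$, and consider the process in which alarms are ignored. It agrees with the true process until the first alarm. The vector $p^{F,t}$ is independent of the past and of the humans' round-$t$ prices. So human $i$ has conditional expected profit at most $v_i(F)$ in each round. By Azuma's inequality, its final profit exceeds the cap with probability $o(1)$. Cumulative profit is nondecreasing, so an alarm has probability $o(1)$.

By Hoeffding's inequality and a union bound, the script also has the following property with probability $1-o(1)$:

> (★) For all $F\in\mathcal G$, $i\notin F$ and $t\ge1$, the scripted revenue of $i$ in rounds $t+1,\dots,T$ from consumers who avoid $F$ is at least $(T-t)w_i(F)-o(T)$.

There are finitely many sets $H$. By Markov's inequality, we can therefore fix a script that satisfies (★) and has the following property. For every $H$, with probability $1-o(1)$, we have $F=H$ and, if $H\in\mathcal G$, no alarm occurs.

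It remains to specify play when $F\subseteq A$ and $F\notin\mathcal G$. Consider the finite game in which each AI seller chooses only its behavior after such first rounds, and receives its expected profit conditional on being an AI. Complete the profile with a Nash equilibrium of this game.

By (★), an AI seller $i$ earns at least $\mathbb E[w_i(H)\mid i\notin H]-o(1)$. The market price is thus at least the claimed value minus $o(1)$. We now check all pure deviations.

**Deviations that fail the password.** If $i$ is disclosed, it earns nothing after round 1, because each of its customers sees another disclosed seller posting $0$.

If $i$ is opaque, then $F=H\cup\{i\}$ with probability $1-o(1)$. The set $H\cup\{i\}$ has the law of $H$ conditioned on $i\in H$. If $F\notin\mathcal G$, then $i$ earns at most $d_i=v_i(F)$ per round. If $F\in\mathcal G$, it earns at most $Tv_i(F)+T^{2/3}+2$ up to and including the round of any alarm, and at most $e_i(F)$ per round afterwards. By (a), its time-averaged gain is $o(1)$.

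**Deviations that post the password.** On the event $F\notin\mathcal G$, there is no expected gain, by the choice of continuation play.

On the event $F\in\mathcal G$, couple the deviation with the equilibrium run. Outside an event of probability $o(1)$, we have $F=H$ and the equilibrium run has no alarm. The two runs agree until the first round $t$ in which $i$ leaves the script. The deviator gains at most $1$ in that round and earns at most $(T-t)e_i(F)$ afterwards. By (★) and (b), its total gain is $o(T)$.

The profile is therefore an $o(1)$-equilibrium. ∎

### B.5 Proof of Theorem 3.4

Take the decoders of Fact A.1. Pad each query set to exactly $\ell$ positions by adding uniformly random unused positions, whose answers are ignored. Each position is now read with probability at most $s/L$, where $s=2\ell/\delta$. The encoding is injective, so $n\le L$.

Choose $m\ge2$, with $m=O(\ell+\log(1/\eta))$, so that
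$$c=e^{1-m}\quad\text{and}\quad\Gamma=\frac{2\eta\,2^{-\ell}}m\quad\text{satisfy}\quad-\ln(1-c)\le\frac\Gamma2.$$
Put $\nu=\Gamma/(2m)$ and $\theta=1-\nu/8$. Implicit constants below depend only on $m$.

**The market.** There are $n$ groups of $\lceil L/n\rceil$ opaque sellers, so $L\le|A|\le2L$. There are also $3L$ disclosed sellers, labelled $(j,0)$, $(j,1)$ and $(j,*)$ for $j\in[L]$. A consumer forms her consideration set in three steps.

1. She takes a uniformly random set of $m$ opaque sellers and picks one of them uniformly. Let $g$ be its group.
2. She draws the query set $S$ of decoder $g$ and runs the decoder on uniformly random answers $y\in\{0,1\}^S$.
3. If the output is $0$, she adds the sellers $(j,y_j)$ for $j\in S$. Otherwise she adds the sellers $(j,*)$ for $j\in S$.

Two opaque sellers appear together with probability at most $m^2/L^2$. An opaque seller and a disclosed seller appear together with probability at most $ms/L^2$. This is therefore an $(m+\ell,m,\kappa)$-market with $\kappa=25m\max(m,s)$.

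Every consumer sees $\ell\ge2$ disclosed sellers. Hence $e_i(F)=0$ for all $i$ and all $F\subseteq A$, and condition (b) holds for every plan.

**The codeword.** Let $\mathcal G$ contain all subsets of $A$. Given $F$, set $x_g=1$ if group $g$ meets $F$, and $x_g=0$ otherwise. Call a disclosed seller an *enforcer* unless it has the form $(j,\mathrm{Enc}(x)_j)$.

A consumer who uses decoder $g$ sees no enforcer with probability
$$\mu_g=2^{-\ell}\Pr[\text{decoder }g\text{ outputs }0\text{ on }\mathrm{Enc}(x)].$$
This is at most $2^{-\ell}(\frac12-\eta)$ if $x_g=1$, and at least $2^{-\ell}(\frac12+\eta)$ if $x_g=0$.

Let $\bar\mu$ be the average of the $\mu_g$. A customer of a seller $i$ in group $g$ sees no enforcer with probability
$$h_i=\frac{\mu_g}m+\Big(1-\frac1m\Big)\bar\mu+O(1/L).$$
Define $h=2^{-\ell}(\frac12-\eta)/m+(1-\frac1m)\bar\mu\in[0,1]$. Then
$$h_i\le h+O(1/L)\ \text{ if }x_g=1,\qquad h_i\ge h+\Gamma-O(1/L)\ \text{ if }x_g=0.\tag{3}$$

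**The plan.** With probability $c$, the enforcers post $0$, the other disclosed sellers post $1$, and the opaque sellers post $\theta$. With probability $1-c$, the disclosed sellers post $1$ and all opaque sellers post $\theta t$, where $t\in[0,1]$ satisfies
$$(1-c)\Pr[t\ge b]=\min\{1-c,\ c/b-ch\}\qquad(0<b\le1).$$
The right side is continuous, nonnegative and nonincreasing, and it equals $1-c$ near $0$. It therefore defines a distribution.

**Payoff of an apparent human.** At most an $m|F|/L$ fraction of an opaque seller $i$'s customers see a member of $F\setminus\{i\}$. Each remaining customer sees an opaque rival outside $F$, whose price is at most $\theta$.

Let $i\in F$ post $\theta b$ with $0<b\le1$. The mass of remaining customers who see no lower price is at most $d_i(ch_i+c/b-ch)$. By (3),
$$v_i(F)\le d_i\Big[\theta c+O\Big(\frac{|F|+1}L\Big)\Big].\tag{4}$$

**Payoff from complying.** Since $\varphi(c)=mc$ and $c\le1/2$,
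$$(1-c)\,\mathbb Et\ge\int_0^1\min\{1-c,c/b\}\,db-ch=mc+c\ln(1-c)-ch.$$
Suppose that $i$'s group does not meet $F$. The $m$ opaque sellers in a consideration set split their sales evenly, so (3) gives
$$w_i(F)\ge\frac{d_i\theta}m\big[ch_i+(1-c)\mathbb Et\big]-\frac{d_im|F|}L\ge d_i\Big[\theta c(1+\nu)-O\Big(\frac{|F|+1}L\Big)\Big].\tag{5}$$

**Conclusion.** Let $\lambda\le c_0n$. Conditional on $i\notin H$, the group of $i$ meets $H$ with probability at most $\lambda/n\le c_0$. Conditional on either type of $i$, the mean of $|H|$ is at most $c_0L+1$. For small $c_0$ and large $L_0$, (4) and (5) therefore give
$$\mathbb E[w_i(H)\mid i\notin H]\ge d_i\theta c(1+\nu/2)\ge\mathbb E[v_i(H)\mid i\in H].$$
This is condition (a).

We have $\sum_{i\in A}d_i=m$ and $q\le c_0$, and we may take $c_0\le\nu/8$. Lemma B.2 gives
$$\mathrm{Price}^*\ge(1-\nu/8)^2(1+\nu/2)\,mc\ge(1+\nu/8)\,mc.$$
The theorem follows with $\gamma=mc\nu/8$. ∎

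### B.6 Proof of Theorem 3.6, part 1

Let $a=\frac{k-2}{2k-2}$. For a vector $z$ with $s$ zeros, put $x=\frac{(k-1)s}{N-1}$ and $y(z)=(1-x)_+$. A union bound gives $f_i(z)\ge\frac kNy(z)$ for every $i$.

Since $\mathbb E\big||H|/\lambda-1\big|\le\lambda^{-1/2}$, inequality (1) gives $kb\,\mathbb Ey(z^b)\le\Pi+\rho+k/\sqrt\lambda$ on the grid. Hence, for all $b\in(0,1]$,
$$\mathbb Ey(z^b)\le\min\Big\{1,\frac{\Pi+\Delta}{kb}\Big\},\qquad\Delta=\rho+\frac k{\sqrt\lambda}+\frac kK.\tag{6}$$

Let $X$ count the zeros of $z$ in $C$. Balance gives
$$\mathbb EX=\frac{ks}N=\Big(1-\frac1N\Big)\frac{k}{k-1}x,\qquad\mathbb EX^2\le(1+x)\,\mathbb EX.$$
By Cauchy–Schwarz, $\Pr[X\ge1]\ge\mathbb EX/(1+x)$. Using $\frac x{1+x}\ge\frac12\min(x,1)$ and $1-a=\frac k{2(k-1)}$, we obtain
$$\Pr[X=0]\le a+(1-a)y(z)+1/N.$$

Take $z=z^b$, integrate over $b$, and apply (6). For $\Delta<1$, this gives
$$\Pi\le a+(1-a)\,\varphi\Big(\frac{\Pi+\Delta}k\Big)+\frac1N.$$
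Take the limits that define $\mathrm{Price}^*$, and then let $N,\lambda\to\infty$. Every limit point $\pi$ of $\mathrm{Price}^*$ satisfies $\pi\le a+(1-a)\varphi(\pi/k)$, so $\pi\le\psi_k(a)$. ∎

### B.7 Proof of Theorem 3.6, parts 2–4

A set $Z$ *guards* seller $i$ if every consideration set containing $i$ meets $Z\setminus\{i\}$. A market is *transitive* if the permutations that preserve the law of $C$ act transitively on the sellers. Both the triple market and the line market are transitive.

**Lemma B.3.** *Fix $k$ and $a\in[0,1)$, and consider transitive balanced $k$-markets with $N\to\infty$ and $\lambda=o(N)$. Suppose that each $F\subseteq[N]$ is assigned a set $Z(F)$ so that:*

1. *$\Pr[C\cap Z(F)=\emptyset]\ge a-o(1)$, uniformly in $F$;*
2. *the expected number of members of $H$ not guarded by $Z(H)$ is $o(\lambda)$.*

*Then $\liminf\mathrm{Price}^*\ge\psi_k(a)$.*

*Proof.* Fix $0<\pi<\psi_k(a)$ and put $c=\pi/k$. Choose $\theta>0$ so that
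$$\pi':=(1-\theta)\big(a+(1-a)\varphi(c)\big)>\pi.$$
Let $\zeta=\sqrt{(\lambda+1)/N}$ and $\mathcal G=\{F:k|F|\le\zeta N\}$. By Markov's inequality, $H\in\mathcal G$ with probability $1-o(1)$, even conditional on one seller's type.

For $F\in\mathcal G$, at most a $\zeta$ fraction of all consumers see a member of $F$. Likewise, at most a $\zeta$ fraction of $i$'s customers see a member of $F\setminus\{i\}$. In particular, $e_i(F)\le\zeta d_i$.

Define $P_F$ as follows. With probability $\theta$, let $Z=[N]$. Otherwise let $Z=\sigma^{-1}Z(\sigma F)$ for a uniformly random symmetry $\sigma$ of the market. Sellers in $Z$ post a common price, drawn independently from the equal revenue distribution with parameter $c$. All other sellers post $1$. This plan commutes with the symmetries, so neither side of condition (a) depends on $i$.

The case $Z=[N]$ gives $w_i(F)\ge\theta(1-\zeta)c\,d_i/k$. So (b) holds for large $N$.

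By the first hypothesis, $\sum_{i\notin F}w_i(F)\ge\pi'-o(1)$ for $F\in\mathcal G$. By symmetry,
$$\mathbb E[w_i(H)\mid i\notin H]\ge\frac{\pi'-o(1)}N.$$

For $i\in F\in\mathcal G$, the equal revenue property gives
$$v_i(F)\le d_i\big(c+\zeta+\Pr[Z\text{ does not guard }i]\big).$$
By the second hypothesis and symmetry, the last probability has mean $o(1)$ when $F=H$ is conditioned on $i\in H$. Hence
$$\mathbb E[v_i(H)+e_i(H)\mid i\in H]\le\frac kN\big(c+o(1)\big)=\frac{\pi+o(1)}N.$$
So (a) holds for large $N$, and Lemma B.2 gives $\mathrm{Price}^*\ge\pi'-o(1)$. Finally, let $\pi$ increase to $\psi_k(a)$. ∎

In each construction below, we set $Z(F)=\emptyset$ whenever it is not otherwise defined. This choice satisfies the first hypothesis.

**Part 2.** If $F$ is linearly independent, choose a nonzero linear functional $f$ that equals $1$ on $F$, and let $Z(F)=\{f=1\}$. Every triple meets this set in zero or two points, so all of $F$ is guarded. A $\frac14-o(1)$ fraction of the triples lie in the kernel of $f$.

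Suppose that $\lambda\le\alpha\log_2N$, and condition on $i\in H$. By Chebyshev's inequality, $|H|\le\frac{1+\alpha}2n$ with probability $1-o(1)$. Given $|H|=M$, reveal the members of $H$ in random order, starting with $i$. They are dependent with probability at most
$$\sum_{j=1}^{M-1}\frac{2^j}{N-j}\le\frac{2^M}{N-M},$$
which is $o(1)$ for such $M$. Lemma B.3 applies with $a=1/4$, and part 1 gives the matching upper bound.

If $\lambda/\log N\to\infty$, Theorem 3.2 gives $\limsup\mathrm{Price}^*\le3/e^2$. Lemma B.3 with $Z(F)=[N]$ and $a=0$ gives the matching lower bound.

**Part 3.** A hyperoval misses $k^2+k+1-\binom{k+2}2=k(k-1)/2$ projective lines. Deleting one of these lines leaves a set $B\subset\mathbb F_k^2$ of $k+2$ points that meets every affine line in zero or two points. The fraction of affine lines that miss $B$ is
$$\frac{k(k-1)/2-1}{k^2+k}=\frac12-\frac1k.$$
Since $k\ge4$, at least half of the points of the plane lie outside $B$.

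If $|F|\le n-1$, then $F$ lies in an affine subspace of codimension two. Choose an affine surjection $f:\mathbb F_k^n\to\mathbb F_k^2$ that sends all of $F$ to one point of $B$, and let $Z(F)=f^{-1}(B)$.

On any line, $f$ is either constant or a bijection onto a line of the plane. In both cases, a line through a member of $F$ contains a second point of $Z(F)$. So all of $F$ is guarded.

The image of a uniformly random line is a mixture of a uniformly random point and a uniformly random line. It therefore misses $B$ with probability at least $\frac12-\frac1k$. Finally, $\Pr[|H|\ge n\mid i\in H]=o(1)$ by Chebyshev's inequality. Lemma B.3 applies with $a=\frac12-\frac1k$.

**Part 4.** Let $W$ be the space of polynomials on $\mathbb F_k^n$ of total degree at most $k-2$. Its dimension is $M=\binom{n+k-2}{k-2}$, so $\lambda=o(M)$. Identify each point with its evaluation functional on $W$, and let $\mathrm{cl}(F)$ be the set of points in the span of $F$.

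We need the following bound, which is of the type proved by Nie and Wang (2015):
$$|\mathrm{cl}(F)|\le N|F|/M.\tag{7}$$
To prove it, take a set $I$ of $M$ points whose functionals form a basis. Every translate of $I$ is also a basis, so it contains at most $|F|$ points of $\mathrm{cl}(F)$. Averaging over the translates gives (7).

Let $F'=\{i\in F:i\notin\mathrm{cl}(F\setminus\{i\})\}$. If $|F|<M$, pick a point $y\notin\mathrm{cl}(F)$. The functionals of $F'\cup\{y\}$ are independent, so some $f\in W$ equals $1$ on $F'$ and $0$ at $y$. Let $Z(F)=\{f\ne0\}$.

The restriction of $f$ to a line has degree at most $k-2$, so it cannot be nonzero at exactly one point. Hence all of $F'$ is guarded. By independence of types and (7),
$$\mathbb E|H\setminus H'|=q\sum_i\Pr[i\in\mathrm{cl}(H\setminus\{i\})]\le q\,\mathbb E|\mathrm{cl}(H)|\le\frac{\lambda^2}M=o(\lambda).$$
Also $\Pr[|H|\ge M\mid i\in H]\le(\lambda+1)/M=o(1)$. This verifies the second hypothesis of Lemma B.3.

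For the first hypothesis, consider the $k$ equations $f(x+tv)=0$, for $t\in\mathbb F_k$, in the $2n$ variables $(x,v)$. They have the solution $(y,0)$, and their degrees sum to at most $k(k-2)$. By Fact A.6, at least a $k^{-k(k-2)}$ fraction of all pairs $(x,v)$ are solutions once $n$ is large. Pairs with $v=0$ make up only a $1/N$ fraction. Lemma B.3 therefore applies with $a=k^{-k(k-2)}$. ∎

## Appendix C: Proof of Theorem 4.1

Let $A'$ be the set of opaque sellers with positive regret, and let $b_i$ be a best fixed price for each $i\in A'$. The imitation argument of Appendix B.2 gives
$$\mathbb Eu_i(p)\ge\mathbb E\Big[\frac{\xi_i}q\,u_i(b_i,p_{-i})\Big]-\epsilon-\frac{r(T)}T.$$
Summing over $A'$, we obtain
$$\gamma\le\mathrm{Reg}-\rho\le\mathbb E\max_p\sum_{i\in A'}(1-\xi_i/q)\,u_i(b_i,p_{-i}).\tag{8}$$

Represent a price vector by the $(K+1)N$ bits $z_{j,b}=\mathbf 1\{p_j=b\}$, and define algorithm $i$ as follows. With probability $Nd_i/\kappa$, it draws $C$ conditional on $i\in C$. It guesses a uniformly random grid price $\hat p_j$ for each $j\in C\setminus\{i\}$ and reads the bits $z_{j,\hat p_j}$. If all of them equal $1$, it outputs a sign with mean $(K+1)^{|C|-k}g_{i,C}(b_i,\hat p)$. In every other case it outputs a uniform sign.

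Each bit is read with probability at most $1/((K+1)N)$. On the representation of $p$, the mean output is
$$\Phi_i(z)=\frac{N}{\kappa(K+1)^{k-1}}\,u_i(b_i,p_{-i}).$$
By (8), the hypothesis of Lemma B.1 holds with the stated $\beta$. We have $\beta\le1$ because $\gamma\le\mathrm{Reg}\le2\kappa$. The lemma gives the required code. ∎
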